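\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{assumptionG}{Assumption G}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Si}{\hat{S}_{X_i}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Consistency of Metamodel-Based Sensitivity Indices:\\ An Elementary Proof and the Exact Grid Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MM--GSA method of \citet{vannucci2026} estimates a first-order Sobol' index from the variance of a partial dependence function over a grid. Its main theorem asserts consistency for every bounded, mean-square consistent metamodel and every dense deterministic grid. We show that this statement is false as printed, and give a short proof of a corrected statement in which only the grid hypothesis is replaced: averages over the grid must obey the weak law of large numbers. The proof applies one elementary lemma twice and uses no empirical process theory. The new hypothesis is necessary whenever the input takes at least three values. It holds for empirical quantiles at stratified random levels, with no restriction on growth rates. For $K$ quantiles at fixed, evenly spread levels of a continuous input, it holds exactly when the test sample has size $O(K^2)$.
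\end{abstract}

\section{Introduction}

Global Sensitivity Analysis (GSA) apportions the variability of a response among its inputs, most often through the indices of \citet{sobol1993}. When the response function is known only through a sample, one can fit a metamodel and compute the indices from its predictions. This introduces a learning error and an integration error, and a consistency proof must control both at once.

Two lines of research bear on this problem. The first concerns Sobol' indices of metamodels. \citet{janon2014} study Monte Carlo estimators in which the model is replaced by an approximation, and \citet{panin2019} bounds the difference between the exact indices of two functions by their relative $L^2$ distance. The second concerns the partial dependence function of \citet{friedman2001}. \citet{greenwell2018} use its standard deviation over a grid as an importance measure, \citet{molnar2021} and \citet{heiss2026} decompose its error at a fixed point, and \citet{liu2024} obtain pointwise consistency from uniform consistency of the learner. The MM--GSA estimator of \citet{vannucci2026} joins the two lines. Theorem~1 of that paper, its main theoretical result, claims that mean-square consistency of a bounded learner suffices for consistency of the index.

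In this paper, we give an elementary proof of that conclusion. The printed statement itself cannot be proved, because its grid hypothesis admits a counterexample with a linear response and an exact metamodel (Example~\ref{ex:dense}). We therefore replace that hypothesis, and show that the replacement is the weakest possible, apart from inputs with at most two values. The formula for the estimator, the conditions on the response and on the learner, and the conclusion are unchanged. No continuity and no learning rate are assumed.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:first} contains the counterexample and the complete proof of the corrected theorem. Section~\ref{sec:trigger} treats the second MM--GSA estimator. Section~\ref{sec:grid}, which the proof does not use, establishes necessity and examines specific grids. Section~\ref{sec:conclusion} concludes.

\section{Variance-Based Sensitivity from Observational Data}
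\label{sec:setting}

Let $Y=f(X)+\varepsilon$, where $X=(X_1,\dots,X_p)$ has independent components, $\varepsilon$ is centered noise independent of $X$, and $\Var(f(X))>0$. Write $P_i$ for the law of $X_i$ and $X_{\sim i}$ for the other inputs. The main-effect function and the first-order index are
\[
f_i(t)=\E f(t,X_{\sim i}),\qquad S_i^f=\frac{\Var(f_i(X_i))}{\Var(f(X))}.
\]
For a probability measure $\nu$, put $\nu h=\int h\,d\nu$ and $\Var_\nu(h)=\nu(h^2)-(\nu h)^2$. All functions are Borel, and random functions are jointly measurable.

A metamodel $\hat f$ is fitted to $n_{tr}$ observations. An independent i.i.d.\ test sample has inputs $\mathbf x_1,\dots,\mathbf x_n$, where $n=n_{te}\ge2$, with empirical measure $\mathbb P_n$. A \emph{grid} consists of $K\ge2$ points $t_1,\dots,t_K$ in the support of $X_i$, with empirical measure $\mu$. It may be deterministic, or it may be computed from the test column $x_{1,i},\dots,x_{n,i}$ and from random numbers independent of everything else. The MM--GSA estimator is the ratio of sample variances
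\begin{equation}
\Si=\frac{\frac{K}{K-1}\Var_\mu(\hat f_i)}{\frac{n}{n-1}\Var_{\mathbb P_n}(\hat f)},
\qquad
\hat f_i(t)=\frac1n\sum_{j=1}^n\hat f(t,\mathbf x_{j,\sim i}),
\label{eq:est}
\end{equation}
which we set to zero if its denominator vanishes.

Limits are taken along an arbitrary sequence of triples $(n_{tr},n,K)$ whose three entries tend to infinity. The index of the sequence is usually suppressed.

\section{Consistency of the Observational Indices}

\subsection{First-Order Index}
\label{sec:first}

We retain two hypotheses of \citet{vannucci2026}, numbered 1 and 3 there.

\begin{assumption}[Metamodel consistency]
\label{ass:cons}
For $X$ independent of $\hat f$, $\E[(\hat f(X)-f(X))^2\mid\hat f]\pto0$ as $n_{tr}\to\infty$.
\end{assumption}

\begin{assumption}[Uniform boundedness]
\label{ass:bdd}
There is a constant $M$ such that, almost surely, $|f|\le M$ and $|\hat f|\le M$ throughout the support of $X$.
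\end{assumption}

The original theorem has two further hypotheses. One is a finite fourth moment of $f(X)$, which follows from Assumption~\ref{ass:bdd}. The other is that the grid be a deterministic sequence dense in the support of $X_i$. This is not sufficient.

\begin{example}[A dense grid with the wrong limit]
\label{ex:dense}
Let $X$ be uniform on $[0,1]^2$, $i=1$, and $\hat f(x)=f(x)=x_1$, so that $S_1^f=1$. Let $t_1,t_4,t_9,\dots$ enumerate the rationals of $[0,1]$, and put $t_k=1/(k\sqrt2)$ when $k$ is not a square. All four original hypotheses hold. Since $\sum_{k\le K}t_k^2\le\sqrt K+1$, the numerator in \eqref{eq:est} is at most $(\sqrt K+1)/(K-1)$, while the denominator tends to $1/12$. Hence $\hat S_{X_1}\pto0$, whether the three limits are taken jointly or in any order.
\end{example}

\paragraph{Consistency}
The grid has to visit each set with the right frequency. We replace density by the following condition.

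\begin{assumptionG}[Law of large numbers on the grid]
For every fixed bounded function $h$,
\[
\mu h=\frac1K\sum_{k=1}^K h(t_k)\pto\E h(X_i).
\]
\end{assumptionG}

Assumption~G involves neither $f$ nor the learner, and asks for no uniformity in $h$. The next lemma passes from fixed functions to estimated ones.

\begin{lemma}
\label{lem:plug}
Let $\nu$ be a probability measure, and let $\nu_r$ be empirical measures of random points such that $\nu_rh\pto\nu h$ for every bounded $h$. Let $g$ be a fixed function and $g_r$ a random function independent of $\nu_r$, with $|g|,|g_r|\le M$ and $\E\,\nu|g_r-g|\to0$. Then $\Var_{\nu_r}(g_r)\pto\Var_\nu(g)$.
\end{lemma}

\begin{proof}
Put $e_r(x)=\E|g_r(x)-g(x)|$. By Fubini's theorem $\nu e_r\to0$, and by independence $\E\,\nu_r|g_r-g|=\E\,\nu_re_r$. Suppose that $\E\,\nu_re_r\ge\eta>0$ for all $r$ in an infinite set $R$. Passing to an infinite subset, we may assume that $\sum_{r\in R}\nu e_r<\eta$. Then $h=\sup_{r\in R}e_r$ is a fixed bounded function, and along $R$ bounded convergence gives
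\[
\eta\le\E\,\nu_rh\longrightarrow\nu h<\eta,
\]
a contradiction. Hence $\nu_r|g_r-g|\pto0$. Since also $|g_r^2-g^2|\le2M|g_r-g|$, the moments $\nu_rg_r$ and $\nu_r(g_r^2)$ have the same limits in probability as $\nu_rg$ and $\nu_r(g^2)$, namely $\nu g$ and $\nu(g^2)$.
\end{proof}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:cons}, \ref{ass:bdd} and G, $\Si\pto S_i^f$.
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality and bounded convergence, $\delta:=\E|\hat f(X)-f(X)|\to0$. The test sample is independent of $\hat f$ and obeys the weak law of large numbers, so Lemma~\ref{lem:plug} gives $\Var_{\mathbb P_n}(\hat f)\pto\Var(f(X))>0$.

For fixed $t$ and given $\hat f$, the value $\hat f_i(t)$ is a mean of $n$ i.i.d.\ variables bounded by $M$, so its standard deviation is at most $M/\sqrt n$. Therefore
\begin{equation}
\E|\hat f_i(t)-f_i(t)|\le\frac M{\sqrt n}+\E|\hat f(t,X_{\sim i})-f(t,X_{\sim i})|.
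\label{eq:point}
\end{equation}
Integrating over $P_i$ and using input independence gives $\E\,P_i|\hat f_i-f_i|\le M/\sqrt n+\delta\to0$. The function $\hat f_i$ does not use the $i$-th test column, so it is independent of the grid. Lemma~\ref{lem:plug} now gives $\Var_\mu(\hat f_i)\pto\Var(f_i(X_i))$. Substituting both limits in \eqref{eq:est} proves the theorem.
\end{proof}

\paragraph{Relationship with existing methods}
The argument of \citet{vannucci2026} splits the error into three terms and uses bracketing numbers and a Glivenko--Cantelli theorem to control $\hat f_i$ uniformly in $t$. The proof above needs only its mean error, because $\hat f_i$ is independent of the grid even when both come from the same test sample.

Uniform control can in fact fail under Assumption~\ref{ass:bdd}. Take uniform inputs on $[0,1]^2$, and let $A_1,A_2,\dots$ list the finite unions of rational intervals of total length at most $1/2$. Put $f(t,z)=\mathbf 1_{A_l}(z)$ for $1/(l+1)<t\le1/l$, and $\hat f=f$. Every finite sample lies in some $A_l$, so $\sup_t|\hat f_1(t)-f_1(t)|\ge1/2$ for all $n$.

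The ingredients of our proof are classical. Lemma~\ref{lem:plug} is a version for random functions of dominated convergence under setwise convergence of measures; see \citet{serfozo1982} and \citet[Corollary~5.3]{feinberg2019}. Its proof borrows the summable subsequence from the textbook proof of the $\epsilon$--$\delta$ form of absolute continuity. Inequality~\eqref{eq:point} is a first-moment form of the separation of model error from Monte Carlo error in \citet{molnar2021} and \citet{heiss2026}. The bound of \citet{panin2019} concerns exact indices, and so does not control the grid.

\subsection{Trigger-Based Index}
\label{sec:trigger}

The second MM--GSA estimator needs no grid. For $\gamma\in\{0,1\}^p$, let $q(\gamma)$ be the held-out loss of the learner using the inputs selected by $\gamma$, and let $q^*(\gamma)$ be the optimal population loss. Let $\gamma^{(i)}$ be $\gamma$ with coordinate $i$ flipped. Draw $L$ independent vectors from a law $\pi$ on $\{\gamma:2\le|\gamma|\le p-1\}$, and let $\pi_L$ be their empirical law. The structural index and its estimator are
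\[
T^s_{X_i}=\Phi(\pi,q^*),\qquad
\hat T^s_{X_i}=\frac{L-1}{L}\,\Phi(\pi_L,q),\qquad
\Phi(\pi,q)=\frac{\sum_\gamma\pi(\gamma)\,(q(\gamma^{(i)})-q(\gamma))^2}{4\Var_\pi(q)}.
\]

\paragraph{Consistency}
Suppose that $\Var_\pi(q^*)>0$ and that $q(\gamma)\pto q^*(\gamma)$ for all $\gamma\ne0$. (Assumption~7 of \citet{vannucci2026} lists only the sizes $2,\dots,p-1$, but it is also applied there to flipped vectors, which can have size $1$ or $p$.) As $L$ and the sample sizes grow, the finite vector $(\pi_L,q)$ converges in probability to $(\pi,q^*)$, where the rational function $\Phi$ is continuous. Hence $\hat T^s_{X_i}\pto T^s_{X_i}$, which is Theorem~2 of that paper.

\section{Choice of the Grid}
\label{sec:grid}

\subsection{Necessity of the Grid Condition}

Assumption~G cannot be weakened, even for an exact metamodel.

\begin{proposition}
\label{prop:nec}
Fix the law of $X$ and the sequence of grids, and suppose that the support of $X_i$ has at least three points. If $\Si\pto S_i^f$ whenever $\hat f=f$ is a bounded function of $x_i$ with positive variance, then Assumption~G holds.
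\end{proposition}

\begin{proof}
For $\hat f(x)=f(x)=h(x_i)$ we have $\hat f_i=h$ and $S_i^f=1$. Thus $\Var_\mu(h)\pto\Var_{P_i}(h)$ for every bounded $h$ of positive variance. The case of zero variance follows from $2\Var(h)=\Var(g+h)+\Var(g-h)-2\Var(g)$, with $g$ bounded and of positive variance. By polarization, covariances converge too. Applied to the indicators of disjoint Borel sets, this gives
\begin{equation}
\mu(A)\mu(B)\pto P_i(A)P_i(B)\qquad\text{whenever }A\cap B=\emptyset.
\label{eq:prod}
\end{equation}
Partition the line into three Borel sets of positive $P_i$-mass. Three positive numbers are continuous functions of their pairwise products, since $a^2=(ab)(ac)/(bc)$. Hence $\mu(A)\pto P_i(A)$ for each part $A$. If $B$ lies within one part, \eqref{eq:prod} with $A$ another part gives $\mu(B)\pto P_i(B)$. By additivity this holds for every Borel $B$. Bounded functions are uniform limits of simple functions, so Assumption~G follows.
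\end{proof}

Binary inputs are excluded because exchanging the masses of two points changes no variance.

\subsection{Empirical Quantile Grids}

In practice MM--GSA uses empirical quantiles of the test column, at levels that \citet{vannucci2026} leaves unspecified. For $v\in[0,1]$, let $j(v)=\max\{1,\lceil nv\rceil\}$, and let $Q_n(v)$ be the $j(v)$-th smallest of $x_{1,i},\dots,x_{n,i}$. We consider the grids
\[
t_k=Q_n(v_k),\qquad v_k\in I_k=\Big[\frac{k-1}K,\frac kK\Big].
\]
These include the usual levels $k/(K+1)$, $(k-\frac12)/K$ and $(k-1)/(K-1)$.

\begin{proposition}
\label{prop:random}
If the levels $v_k$ are drawn uniformly from $I_k$, independently of each other and of the data, then Assumption~G holds.
\end{proposition}

\begin{proof}
Given the test sample, the variables $h(t_k)$ are independent. Their average has variance at most $\|h\|_\infty^2/K$ and mean $\int_0^1h(Q_n(v))\,dv=\frac1n\sum_jh(x_{j,i})$. Hence $\E(\mu h-P_ih)^2\le\|h\|_\infty^2(1/K+1/n)$.
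\end{proof}

This is the stratified quadrature of \citet{haber1966}, also studied as a random Riemann sum by \citet{kieffer1982} and \citet{pruss1996}. With these levels, Assumptions~\ref{ass:cons} and~\ref{ass:bdd} alone give $\Si\pto S_i^f$, for every input law and however $n_{tr}$, $n$ and $K$ tend to infinity. For deterministic levels there is a threshold, proved in Appendix~\ref{app:fixed}.

\begin{proposition}
\label{prop:fixed}
Let the levels $v_k\in I_k$ be deterministic. If $n=O(K^2)$, then Assumption~G holds. If $X_i$ has no atoms, the converse is also true.
\end{proposition}

For comparison, the first-order simulations in \citet{vannucci2026} use $n=1000$ and report grids of 50 to 150 points, so that $n<K^2$.

\subsection{Deterministic Grids}

A sequence of deterministic grids occupies a countable set, so it can satisfy Assumption~G only if $X_i$ is discrete. Even for a smooth response, spacing the points correctly does not remove the difficulty.

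\begin{example}[A metamodel that fails on the grid]
\label{ex:any}
Keep $X$ and $f$ from Example~\ref{ex:dense}, and let $G_K$ be any deterministic $K$-point grids, such as population quantiles. For $m=n_{tr}$ put
\[
\hat f(x)=x_1\min\{1,\,m^2\operatorname{dist}(x_1,G_m)\}.
\]
This function is continuous, takes values in $[0,1]$, and differs from $f$ on a set of probability at most $2/m$. Assumptions~\ref{ass:cons} and~\ref{ass:bdd} hold, but $\hat S_{X_1}=0$ whenever $K=n_{tr}$.
\end{example}

The proof of Theorem~\ref{thm:main} does cover deterministic grids under additional hypotheses. Suppose that $\mu\to P_i$ weakly, that $f_i$ is continuous $P_i$-almost everywhere, and that the grid average of the last term in \eqref{eq:point} tends to zero. Averaging \eqref{eq:point} over the grid gives $\E\,\mu|\hat f_i-f_i|\to0$, and weak convergence gives $\mu f_i\to P_if_i$ and $\mu(f_i^2)\to P_i(f_i^2)$. The last sentence of the proof of Lemma~\ref{lem:plug} then handles the numerator. The denominator is unchanged, so $\Si\pto S_i^f$.

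\section{Conclusion}
\label{sec:conclusion}

The numerator and the denominator of the first-order MM--GSA estimator have the same form: each is the variance of an estimated function over points independent of that function. One lemma therefore proves consistency, provided that the grid obeys a law of large numbers. Density of the grid is not sufficient. Stratified random quantile levels always suffice, and fixed levels suffice when $K$ is at least of order $\sqrt{n_{te}}$. Dependent inputs, and quantile conventions that interpolate between order statistics, are not treated here.

\appendix

\section{Empirical Quantiles at Fixed Levels}
\label{app:fixed}

This appendix proves Proposition~\ref{prop:fixed}.

\paragraph{Reduction to a Uniform Input}
Let $F$ be the distribution function of $X_i$. The test column is distributed as the image under the quantile function $F^{-1}$ of a uniform sample, and $F^{-1}$ preserves order. Assumption~G for $h$ is therefore Assumption~G for $h\circ F^{-1}$ and a uniform input. If $F$ is continuous, then $F\circ F^{-1}$ is the identity, so every bounded function on $(0,1)$ has the form $h\circ F^{-1}$. For both assertions we may thus assume that $X_i$ is uniform on $[0,1]$.

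The $j$-th uniform order statistic has the Beta$(j,n+1-j)$ law, with mean $j/(n+1)$ and variance at most $1/(4n)$. For $j=j(v_k)$, both this mean and $v_k$ lie in $[(j-1)/n,j/n]$. Hence
\begin{equation}
\E(t_k-v_k)^2\le\frac1{4n}+\frac1{n^2}\le\frac1n.
\label{eq:order}
\end{equation}

\paragraph{Sufficiency}
Suppose that $n\le CK^2$. Fix $u\in(0,1)$ and let $B$ be binomial with parameters $n-1$ and $u$. The density of $t_k$ at $u$ is $\phi(v_k)$, where
\[
\phi(v)=n\Pr\big(B=j(v)-1\big),\qquad 0\le v\le1.
\]
The step function $\phi$ has integral one. It is unimodal because the binomial probabilities are, so its total variation is at most $2\max\phi$.

For $|\theta|\le\pi$ we have $|1-u+ue^{\mathrm i\theta}|^2=1-4u(1-u)\sin^2(\theta/2)\le e^{-4u(1-u)\theta^2/\pi^2}$. Fourier inversion and $n-1\ge n/2$ then give
\[
\max\phi\le\frac n{2\pi}\int_{\mathbb R}e^{-nu(1-u)\theta^2/\pi^2}\,d\theta\le\sqrt{\frac n{u(1-u)}}.
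\]
A Riemann sum over $K$ equal intervals differs from the integral by at most the total variation divided by $K$. The average of the densities of $t_1,\dots,t_K$ at $u$ therefore satisfies
\[
\frac1K\sum_{k=1}^K\phi(v_k)\le1+\frac{2\max\phi}K\le w(u):=1+\frac{2\sqrt C}{\sqrt{u(1-u)}}.
\]

The function $w$ is integrable. Given a bounded $h$ and $\eta>0$, we can thus choose a Lipschitz function $g$ with $\int_0^1|h-g|\,w\,du<\eta$. Then $\E\,\mu|h-g|<\eta$ and $P_i|h-g|<\eta$. Comparing $\mu g$ with the Riemann sum $\frac1K\sum_kg(v_k)$ by means of \eqref{eq:order}, we obtain
\[
\E|\mu h-P_ih|\le2\eta+\operatorname{Lip}(g)\Big(\frac1{\sqrt n}+\frac1K\Big).
\]
Since $\eta$ is arbitrary, Assumption~G holds.

\paragraph{Necessity}
If $n/K^2$ is unbounded, choose a subsequence, indexed by $s\ge2$, on which $K^2/n\le8^{-s}$. At stage $s$, let $A_s$ be the union of the $K$ intervals of length $2^{-s}/K$ centered at the levels $v_k$. By \eqref{eq:order} and Markov's inequality,
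\[
\Pr(t_k\notin A_s)\le4^{s+1}K^2/n\le4\cdot2^{-s}.
\]
The fixed set $A=\bigcup_{s\ge2}A_s$ has $P_i(A)\le1/2$, whereas $\E\,\mu(A)\to1$ along the subsequence. Assumption~G fails for $h=\mathbf 1_A$. \qed

\end{document}
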